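\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Waste}{\textsc{Waste}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\EE}{\mathcal{E}}

\title{On Checkpointing Against Silent Errors\\ When the Last Valid Checkpoint Is Unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aupy et al.\ proved that the latency of error detection does not affect the optimal checkpointing period, provided that an oracle names the last valid checkpoint after each detection. In this paper, we remove the oracle: an invalid checkpoint is revealed only by another alarm, after a new independent latency. We allow all adaptive strategies that roll back upon alarms, with unlimited storage, and we work to first order in the ratio of the mean latency $\mu_d$ to the mean time between errors $\mu_e$. For Exponential errors and latencies, we determine the optimal waste as soon as $C\mu_e/\mu_d^2$ exceeds an explicit threshold, where $C$ is the checkpoint cost, and within $0.8\%$ otherwise. The period now depends on the latency. It goes from Young's $\sqrt{2C\mu_e}$ to $(12\,C\mu_e\mu_d)^{1/3}$ as $C\mu_e/\mu_d^2$ goes from infinity to zero. The $0.8\%$ guarantee extends to error laws with a continuous positive density. For other latency laws, we show that the oracle is unnecessary when the latency is short, and that Young's period is too small when the latency is long and its law is smooth.
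\end{abstract}

\section{Introduction}

Checkpoint and rollback recovery is the standard protection of long computations. With fail-stop failures, the application restarts from its latest checkpoint, and the best period is given to first order by Young's formula $\sqrt{2C\mu_e}$~\cite{young,daly}. Silent errors are noticed only after a delay, and the checkpoints written during that delay are corrupted.

This work starts from the paper of Aupy, Benoit, H\'erault, Robert, Vivien and Zaidouni~\cite{aupy}, who analyze a model of Lu, Zheng and Chien~\cite{lu}. Their main result is that, for Exponential errors and latencies, the optimal period is independent of the mean latency $\mu_d$. With downtime $D$ and recovery time $R$, the optimal first-order waste is
\begin{equation}\label{eq.oracle}
\min_T\Big\{\frac CT+\frac{T/2+\mu_d+D+R}{\mu_e}\Big\}.
\end{equation}
This result assumes that the last valid checkpoint is known once the error is detected. We call this assumption the \emph{oracle}. The authors single it out as an important limitation, and for this reason turn to a second model, which requires a verification routine.

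Our first contribution is to analyze the latency model with neither oracle nor verification. A strategy must then guess where to restart, and cannot tell whether the next alarm comes from the old error or from a new one. Suppose that errors and latencies are Exponential, and that $C\mu_e/\mu_d^2$ is above an explicit threshold (about $0.123$ when $D=R=0$). To first order in $\mu_d/\mu_e$, the optimal waste over all adaptive strategies of the model in Section~\ref{sec.frame} is
\begin{equation}\label{eq.intro}
\min_T\Big\{\frac CT+\frac{T/2+\mu_d+D+R}{\mu_e}+\frac{\mu_d}{\mu_e}\ln\Big(1+\frac{\mu_d+D+R}{T}\Big)\Big\}.
\end{equation}
It is reached by checkpointing periodically and, after a new alarm, skipping the checkpoints younger than $\mu_d\ln(1+(\mu_d+D+R)/T)$. Below the threshold, we give explicit bounds that differ by at most $0.8\%$, and we show that the best period is equivalent to $(12\,C\mu_e\mu_d)^{1/3}$ as $C\mu_e/\mu_d^2\to0$. These bounds extend to error laws with a continuous positive density (Theorem~\ref{th.exp}).

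Our second contribution concerns other latency laws (Theorem~\ref{th.arb}). For any law with finite mean, the first-order cost of losing the oracle vanishes as $C\mu_e/\mu_d^2\to\infty$. For smooth laws and $C\mu_e/\mu_d^2\to0$, the best fixed period is at least of order $(C\mu_e\mu_d)^{1/3}$, so Young's formula fails.

Section~\ref{sec.model} describes the model and reduces it to problems with a single error. Section~\ref{sec.opt} solves these problems, and Section~\ref{sec.eval} instantiates the formulas. We discuss related work in Section~\ref{sec.related} and conclude in Section~\ref{sec.concl}.

\section{The multiple checkpointing model without the oracle}\label{sec.model}

\subsection{Framework}\label{sec.frame}

The job can be checkpointed at any time, at cost $C$, and storage is unlimited. The initial state is a valid checkpoint, and the execution begins by recovering from it. The rules are as follows.
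\begin{itemize}
\item After the start of a recovery from a valid checkpoint, an error strikes at the end of a time $X_e$ of mean $\mu_e$. It may strike during recovery, work or checkpointing. It corrupts the state, and an \emph{alarm} is raised after a latency $X_d$ of mean $\mu_d$.
\item Checkpoints completed from a corrupted state are invalid. Further errors have no effect on a corrupted state.
\item At an alarm there is a downtime $D$. The strategy selects a stored checkpoint, discards the later ones, and recovers in time $R$. We call this a \emph{try}.
\item If the selected checkpoint is invalid, the state remains corrupted, and the next alarm comes a latency $X_d$ after the end of the recovery.
\end{itemize}
All draws of $X_e$ and $X_d$ are independent. For Exponential latencies, the last rule says that a running corrupted state raises alarms at a constant rate.

A \emph{strategy} chooses the checkpoint dates and the tries, possibly at random, from its past actions and the dates of the alarms. It rolls back only at alarms. Let $\TT(W)$ be the first date at which a valid checkpoint holding at least $W$ units of work is completed. The waste of the strategy is
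\[
\Waste=\limsup_{W\to\infty}\Big(1-\frac{W}{\E\,\TT(W)}\Big).
\]

We write $X_e=\mu_eX$, where $X$ has mean $1$ and a continuous positive density $g$ on $(0,\infty)$. Its hazard rate is $h(y)=g(y)/\PP(X>y)$, so that $\E[1/h(X)]=1$. For Exponential errors, $h=1$.

\textbf{From now on the time unit is $\mu_d$.} We set
\[
\theta=C\mu_e/\mu_d^2,\qquad K=1+(D+R)/\mu_d\ge1 .
\]
``First order'' refers to the limit $\mu_e\to\infty$, with $\theta$, $D$, $R$ and the laws of $X$ and $X_d$ fixed. In this limit, latency and checkpointing contribute comparably to the waste. We denote by $w_-$ and $w_+$ the lower and upper limits of $\mu_e\inf\Waste$, where the infimum is over all strategies. We define $w_\pm(T)$ likewise for strategies that, after each recovery, checkpoint with the fixed period $T$ (checkpoint included).

\subsection{Reduction to a single error}

A \emph{cycle} runs from the start of a recovery from a valid checkpoint to the start of the next such recovery. The strategy does not know where cycles begin. We use the following notation for a cycle:
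\begin{itemize}
\item $\tau$ is its duration;
\item $\gamma$ is the work in its final checkpoint minus the work in its initial one, so that $\gamma\le X_e\le\tau$;
\item $s=X_e-R$ is the date of its error, measured from the end of the first recovery;
\item $N$ is its number of alarms, and $L_1,L_2,\dots$ are their latencies.
\end{itemize}
Since $L_k$ is independent of $s$ and of the event $\{N\ge k\}$, we have
\begin{equation}\label{eq.tau}
\E[\tau\mid s]=s+K\,\E[N\mid s].
\end{equation}

\begin{proposition}\label{pr.cycle}
(i) If $\E[\tau-\gamma\mid\text{past}]\le\Lambda$ for every cycle, then $\Waste\le\Lambda/\mu_e$.

(ii) Let $\mathcal A$ be an event that depends only on $X_e$ and implies $X_e\le A\mu_e$. If $\E[(\tau-\gamma^+)\one_{\mathcal A}\mid\text{past}]\ge\Lambda\ge0$ for every cycle, then $\Waste\ge\Lambda/(\mu_e+\Lambda)$.
\end{proposition}

\begin{proof}
Let $X_e^j$ be the value of $X_e$ in cycle $j$.

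(i) We may assume $\Lambda<\mu_e$. Let $\nu$ be the first cycle after which the total gain is at least $W$, and let $\delta=\E(X_e-a)^+$ for a large $a$. For $n\le\nu$, the total gain of the first $n$ cycles is at most $W+a+\sum_{j\le n}(X_e^j-a)^+$. Each gain has conditional mean at least $\mu_e-\Lambda$. Optional stopping at $\min(\nu,n)$, with $n\to\infty$, gives $(\mu_e-\Lambda-\delta)\,\E\nu\le W+a$. Moreover,
\[
\E\,\TT(W)\le\E\sum_{j\le\nu}\tau_j\le W+a+(\Lambda+\delta)\,\E\nu .
\]
Let $W\to\infty$, then $a\to\infty$.

(ii) We may assume $\E\,\TT(W)<\infty$. The date $\TT(W)$ is at least $W$ plus the sum of $\tau_j-\gamma_j^+\ge0$ over the cycles that end before it. Cycle $j$ is one of those if it satisfies $\mathcal A$ and if $\sum_{i<j}X_e^i<W-A\mu_e$. The latter event belongs to the past of cycle $j$. By Wald's identity, it holds for at least $W/\mu_e-A$ indices $j$ in expectation. Hence $\E\,\TT(W)\ge W+\Lambda(W/\mu_e-A)$.
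\end{proof}

We now define the single-error problem used for lower bounds. A \emph{layout} of $[0,P]$ is a set of checkpoints $0=c_0<c_1<\dots<c_n\le P$. An error at $s\in[0,P)$ raises an alarm at $t=s+X_d$. A search rule maps $t$ to a list of checkpoints. The search stops at the first entry $c\le s$, of rank $N$ in the list, and costs $s-c+KN$ (the cost is infinite if there is no such entry). For $\vartheta\ge0$, let
\[
\LL=\inf_{\text{rules}}\int_0^P\E[s-c+KN]\,ds,\qquad
M_\vartheta(P)=\inf_{\text{layouts}}(\vartheta n+\LL),\qquad
F_-(\vartheta)=\liminf_{P\to\infty}\frac{M_\vartheta(P)}P .
\]

\begin{proposition}\label{pr.low}
We have $w_-\ge\E\,F_-(\theta/h(X))$. Moreover, $w_-(T)\ge\theta/T+F_-(\vartheta)-\vartheta/T$ for all $T>0$ and $\vartheta\ge0$.
\end{proposition}

\begin{proof}
Fix $A$ and $P$. Let $\kappa$ be the largest integer with $\kappa P+R\le A\mu_e$, and let $\mathcal A=\{0\le s<\kappa P\}$. Consider a cycle, and condition on its past and on the random choices of the strategy. By~\eqref{eq.tau}, we may replace $\tau$ by $s+KN$. We then also condition on $L_2,L_3,\dots$, which are independent of $(s,L_1)$. The checkpoint dates before the first alarm are now deterministic. The successive tries, up to the first valid one, follow a list that depends only on the date of that alarm.

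Let $n_k$ be the number of checkpoints scheduled in $(kP,(k+1)P]$, and suppose that $s\in[kP,(k+1)P)$. Replace each try older than $kP$ by a fictitious valid checkpoint at $kP$. Delete the tries later than $(k+1)P$ and those written after the first alarm, all of which fail. This gives a search rule for a layout of the window, and it does not increase $N$. If this rule stops at $c$, then $\gamma^+\le c-C\sum_{j<k}n_j$.

Let $\LL_k$ be the value of $\LL$ for this layout, let $g_k$ be the infimum of the density of $s$ on the window, and let $G_k=\PP((k+1)P\le s<\kappa P)$. Summing over the windows gives
\begin{equation}\label{eq.windows}
\E[(\tau-\gamma^+)\one_{\mathcal A}\mid\text{past}]\ \ge\ \sum_{k=1}^{\kappa-1}\big(CG_kn_k+g_k\LL_k\big)\ \ge\ \sum_{k=1}^{\kappa-1}g_k\,M_{CG_k/g_k}(P).
\end{equation}
The last sum does not depend on the strategy or on the past. As a function of $\vartheta$, $M_\vartheta(P)$ is nondecreasing and concave, hence continuous on $(0,\infty)$. When $\mu_e\to\infty$ and $kP/\mu_e\to y\in(0,A)$, we have $\mu_eg_k\to g(y)$ and $CG_k/g_k\to\vartheta_A(y)=\theta\,\PP(y\le X\le A)/g(y)$. Fatou's lemma and Proposition~\ref{pr.cycle}(ii) yield
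\[
w_-\ge\frac1P\int_0^A g(y)\,M_{\vartheta_A(y)}(P)\,dy .
\]
Let $A\to\infty$ by monotone convergence, then $P\to\infty$ by Fatou's lemma.

With a fixed period $T$, we have $n_k\ge P/T-1$ and $\LL_k\ge M_\vartheta(P)-\vartheta(P/T+1)$. Insert these bounds in the first sum of~\eqref{eq.windows} and take the same limits, using $\int_0^\infty\PP(X>y)\,dy=1$.
\end{proof}

For upper bounds, a \emph{plan} is a period $T$ together with depths $0\le d_1\le d_2\le\cdots$. Place checkpoints on $T\mathbb Z$ and an error $s$ uniformly in $[0,T)$. After the alarm at $t=s+X_d$, the $k$-th try is the last checkpoint not later than $t-d_k$. The cost of the plan is $\ell=\E[s-c+KN]$, and we set
\[
F_+(\vartheta)=\inf_{\text{plans}}\,(\vartheta/T+\ell).
\]

\begin{proposition}\label{pr.up}
We have $w_+\le\E\,F_+(\theta/h(X))$. Moreover, $w_+(T)\le\theta/T+\ell$ for every plan of period $T$ and cost $\ell$.
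\end{proposition}

\begin{proof}
Take a plan of finite cost, keep its first $J$ depths, and set $d_{J+k}=d_J+kT$. This changes the cost only on the event $\{N>J\}$, where the new cost is $O(N+X_d)$. By dominated convergence as $J\to\infty$, it suffices to consider plans of this eventually arithmetic form.

Split $(0,\infty)$ into finitely many intervals and assign a plan to each. Let $T(y)$ and $\ell(y)$ be the period and cost assigned to $y$. We build strategies whose first-order waste approaches
\begin{equation}\label{eq.target}
\E\Big[\frac{\theta}{h(X)\,T(X)}+\ell(X)\Big].
\end{equation}
With one interval, this is the second claim. The first claim follows by using nearly optimal plans on a fine partition of a large compact set, and one fixed plan outside it. Indeed, $h$ is continuous and $\E[1/h(X)]=1$.

\emph{The strategy.} At time $\mu_ey$ after the start of the last recovery, the current plan is that of $y$, and checkpoints follow its period. The \emph{position} of a state is the time spent in the work and checkpoints that lead to it. Fix a time-out $H$. An alarm is \emph{new} if it occurs more than $H$ after the end of the last recovery. At a new alarm, the strategy draws up a list of stored checkpoints by applying the current depths to positions, and tries the first entry. The initial state is used whenever no checkpoint is old enough. At any other alarm, it tries the next entry of the current list. The first list consists of copies of the initial state.

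There is a constant $B$, depending only on the plans, with two properties. Each entry is at most $B$ below the previous one (below the alarm, for the first entry). The $k$-th entry is either the initial state or at least $k/B-1$ below the alarm.

\emph{Number of tries.} Measure positions from the initial checkpoint of the cycle, and let $c$ be the position of the final one. If the first alarm is not new, then $N=1$ and $s-c\le H+B$; this has probability $o(1)$ as $\mu_e\to\infty$. Otherwise $s-c\le B$. In that case, if the first $n$ tries fail, the $n$-th lies above $s$ and at a position at most
\[
s+\sum_{k\le n,\ \text{alarm $k$ new}}(1+L_k)-n/B .
\]
Therefore, in both cases,
\begin{equation}\label{eq.N}
N\le1+B(1+L_1)+B\sum_{k=2}^N(1+L_k)\one_{L_k>H},
\end{equation}
and the same holds with $\min(N,n)$ in place of $N$. Let $\eta=\E[(1+X_d)\one_{X_d>H}]$, which tends to $0$ as $H\to\infty$. If $B\eta\le1/2$, Wald's identity gives $\E N\le2+4B$. The last term of~\eqref{eq.N} thus has mean $O(\eta)$. With probability $1-O(\eta)$, no $L_k$ with $2\le k\le N$ exceeds $H$.

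\emph{Cost of a cycle.} When the first alarm is new and no later $L_k$ exceeds $H$, the cycle uses a single list, and its tries lie in $[s-B,s+L_1]$. With probability $1-o(1)$, this range lies within the grid of a single plan. Given the interval that contains $X$, the phase of $s$ in that grid tends to the uniform law in total variation, because $X$ has a density. So, outside an event of probability $O(\eta)+o(1)$, we can couple $(s-c,N)$ with the experiment that defines $\ell(X)$. By~\eqref{eq.N} and the integrability of $L_1$, this event contributes a vanishing amount to $\E[s-c+KN]$ as $\mu_e\to\infty$ and then $H\to\infty$.

Finally, $\gamma\ge c-Cn(s)$, where $n(s)$ counts the checkpoints of the cycle completed before the error, and
\[
C\,\E\,n(s)\to\theta\int_0^\infty\frac{\PP(X>y)}{T(y)}\,dy=\E\frac{\theta}{h(X)T(X)} .
\]
By~\eqref{eq.tau}, $\E[\tau-\gamma\mid\text{past}]$ is at most~\eqref{eq.target} plus a vanishing term, uniformly in the past. Proposition~\ref{pr.cycle}(i) concludes.
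\end{proof}

\section{Optimal checkpointing and rollback}\label{sec.opt}

\subsection{Exponential latencies}

In this section $X_d$ is Exponential. For $T>0$, $m\ge1$ and $\vartheta>0$, define
\[
z(T,m)=\ln\frac{(m+K/T)(1-e^{-T})}{1-e^{-mT}},\qquad
F(\vartheta)=\inf_{T>0,\ m\ge1}\Big\{\frac\vartheta T+\frac T2+K+z(T,m)\Big\}.
\]
Here $m$ is real. Let $\widehat F(\vartheta)$ be the same infimum over integers $m$. We will show that $F\le F_-$ and $F_+\le\widehat F$.

Let $x_*$ be the positive root of $e^x=1+K+x$; note that $x_*>1$. Put
\[
\Omega(y)=\frac{y+K}{1-e^{-y}},\qquad \psi(T)=\ln\frac{\sinh(T/2)}{T/2},\qquad f(T)=\frac{T^2}2+T\ln\Big(1+\frac KT\Big).
\]
Then $T/2+z(T,m)=\psi(T)+\ln\Omega(mT)$. The function $\Omega$ decreases and then increases, with minimum $\Omega(x_*)=e^{x_*}$. Hence $F(\vartheta)=K+\inf_T(\vartheta+\Phi(T))/T$, where
\[
\Phi(T)=\begin{cases}\Phi_0(T):=T\,(x_*+\psi(T))&\text{if }T\le x_*,\\ f(T)&\text{if }T\ge x_*.\end{cases}
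\]
The function $\Phi_0$ is strictly convex because $\psi$ is increasing and convex. Also, $f''(T)=1-K^2/(T(T+K)^2)>0$ for $T\ge1$. The two branches are tangent at $x_*$, since $f(T)=T(\psi(T)+\ln\Omega(T))$ and $\Omega'(x_*)=0$. So $\Phi$ is $C^1$ and strictly convex. The infimum is attained at the unique $T_0$ with $T_0\Phi'(T_0)-\Phi(T_0)=\vartheta$, and $T_0\ge x_*$ if and only if
\[
\vartheta\ \ge\ \vartheta_1:=\frac{x_*^2}2-\frac{Kx_*}{x_*+K}.
\]
For $K=1$, we have $x_*\approx1.146$ and $\vartheta_1\approx0.123$.

\begin{proposition}\label{pr.plan}
For an integer $m\ge1$, the plan with period $T$ and depths $d_k=z(T,m)+(k-1)mT$ has cost $\ell=T/2+K+z(T,m)$. Hence $F_+\le\widehat F$.
\end{proposition}

\begin{proof}
Write $z=z(T,m)$. It is nonnegative, since $\Omega(mT)\ge T/(1-e^{-T})$. The phase of the alarm is uniform and independent of $X_d$, so the age $u$ of the first try is uniform on $[z,z+T)$ and independent of $X_d$. This try fails with probability $e^{-u}$. Each further try goes back by $mT$ and succeeds with probability $1-e^{-mT}$. Thus
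\[
\E[t-c+KN]=z+\frac T2+K+e^{-z}\,\frac{1-e^{-T}}T\,\Omega(mT)=z+\frac T2+K+1 .
\]
Subtract $\E[t-s]=1$.
\end{proof}

The lower bound must cover irregular layouts, in which a try may skip any number of checkpoints. For a layout with gaps $T_i=c_i-c_{i-1}$, define
\[
A_0=e^{x_*},\qquad A_i=\min_{j<i}\{A_j+e^{c_i}(c_i-c_j+K)\},\qquad V(t)=\min_{0\le i\le n}\{t-c_i+A_ie^{-t}\}.
\]
Unrolling the recursion shows that $V(t)$ is the minimum, over decreasing lists of checkpoints $y_1>\dots>y_r=0$, of
\begin{equation}\label{eq.list}
t-y_1+e^{-t}\Big(\sum_{k=1}^{r-1}e^{y_k}(y_k-y_{k+1}+K)+A_0\Big).
\end{equation}
Since $y+K+e^{x_*-y}\ge e^{x_*}$ for all $y$, induction gives $A_i\ge e^{c_i+x_*}$.

For $t>0$, let $j(t)$ be the smallest index that attains $V(t)$. It minimizes $A_i-c_ie^t$, so it is nondecreasing and left-continuous in $t$, and equals $n$ for large $t$. No index $l\ge1$ with $c_l\ge t$ attains $V(t)$, because the index that attains $A_l$ is better by at least $K$. Consequently $\pi(l):=j(c_l)$ is smaller than $l$ and attains the minimum that defines $A_l$. The indices $j(t),\pi(j(t)),\dots,0$ then give an optimal list in~\eqref{eq.list}.

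Finally, let $\EE=\int_0^\infty\big(V(t)-(t-c_n)^+\big)\,dt$. This is a continuous function of the gaps, and
\begin{equation}\label{eq.E}
\int_0^{c_n}V\ \le\ \EE\ \le\ \int_0^{c_n}V+A_ne^{-c_n}.
\end{equation}
The key step is that a long gap costs at least as much as in a periodic layout, whatever surrounds it.

\begin{proposition}\label{pr.shrink}
When the other gaps are fixed, $\EE-T_i-f(T_i)$ is a nondecreasing function of $T_i$ on $[x_*,\infty)$.
\end{proposition}

\begin{proof}
Let $T_i>x_*$ and $b=\sup\{t:j(t)<i\}$. Put $p=j(b)<i$ and $q=j(b^+)\ge i$. Both attain $V(b)$. Let $\widehat T=c_q-c_p\ge T_i$ and $z=b-c_q>0$. We have $\widehat Te^b=A_q-A_p\le e^{c_q}(\widehat T+K)$, so
\begin{equation}\label{eq.z}
z\le\ln(1+K/\widehat T).
\end{equation}
The function $j$ takes no value strictly between $p$ and $q$. For $t>b$, the optimal list therefore contains exactly one step from an index $l\ge q$ to an index $\pi(l)\le p$. We claim that this step satisfies
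\begin{equation}\label{eq.cross}
e^{c_l}-A_{\pi(l)}\ \ge\ e^{c_q}(1+\widehat T+K)-A_q .
\end{equation}

Let $r=\pi(q)$, so that $r\le\pi(l)\le p$. If $r<p$, the optimality of $r$ at $c_q$ and the definition of $A_p$ give
\[
(c_p-c_r)e^{c_q}\le A_p-A_r\le e^{c_p}(c_p-c_r+K).
\]
Hence $c_p-c_r\le K/(e^{\widehat T}-1)<1$, because $e^{x_*}-1>K$. In all cases, $d=c_{\pi(l)}-c_r$ lies in $[0,1)$. The optimality of $\pi(l)$ at $c_l$ gives $A_{\pi(l)}\le A_r+de^{c_l}$. Since $A_q=A_r+e^{c_q}(c_q-c_r+K)$, we obtain
\[
e^{c_l}-A_{\pi(l)}+A_q\ \ge\ (1-d)e^{c_l}+e^{c_q}(c_q-c_r+K)\ \ge\ e^{c_q}(1+c_q-c_{\pi(l)}+K).
\]
As $c_q-c_{\pi(l)}\ge\widehat T$, this proves~\eqref{eq.cross}.

Now move $c_i,\dots,c_n$ to the left by a small $\delta>0$, and let $V^\delta$ and $\EE^\delta$ be the new values. For $t\le b-\delta$, the optimal list is unaffected, so $V^\delta(t)\le V(t)$. For $t>b$, use at date $t-\delta$ the list that was optimal at $t$. By~\eqref{eq.list},
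\[
V(t)-V^\delta(t-\delta)\ \ge\ e^{-t}\big(\delta e^{c_l}-(e^\delta-1)A_{\pi(l)}\big).
\]
The subtracted term $(t-c_n)^+$ is invariant under this shift. Using~\eqref{eq.cross} and $V(b)=z+A_qe^{-b}$, we get
\begin{align*}
\EE-\EE^\delta&\ge\int_{b-\delta}^bV(t)\,dt+\int_b^\infty\big(V(t)-V^\delta(t-\delta)\big)\,dt\\
&\ge\delta\big(z+e^{-z}(1+\widehat T+K)\big)-O(\delta^2).
\end{align*}
The coefficient of $\delta$ decreases in $z$ for $z\le\ln(1+\widehat T+K)$, and this range contains the range~\eqref{eq.z} because $\widehat T>1$. The coefficient is thus at least
\[
\ln\Big(1+\frac K{\widehat T}\Big)+\widehat T+\frac{\widehat T}{\widehat T+K}=1+f'(\widehat T)\ge1+f'(T_i).
\]
So the continuous function $\EE-T_i-f(T_i)$ has a nonnegative lower left derivative at every $T_i>x_*$, and it is nondecreasing.
\end{proof}

\begin{proposition}\label{pr.FF}
For every $\vartheta>0$, we have $F_-(\vartheta)\ge F(\vartheta)$.
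\end{proposition}

\begin{proof}
Consider a layout of $[0,P]$. We may assume $\vartheta n\le F(\vartheta)P$, so that $n=O(P)$. Add $\lceil\sqrt P\rceil$ evenly spaced checkpoints, the last one at $P$. This does not increase $\LL$ and adds $o(P)$ to $\vartheta n$. Now $c_n=P$, and all gaps are at most $\sqrt P$. Using in each minimum the last checkpoint of age at least $1$ (or $c_0$ if there is none), we see by induction that all $A_ie^{-c_i}$, and $V$ on $[0,P]$, are $O(\sqrt P)$.

\emph{From $\LL$ to $V$.} Fix an alarm date $t\le P$. After deleting the tries that are certain to fail, a list of finite cost has the form $t>y_1>\dots>y_r=0$, with $r\le n+1$. Let $s=t-X_d$, and stop the search at $0$ when $s<0$. Then $\E[t-c+KN]$ equals~\eqref{eq.list} plus $K-A_0e^{-t}$. Removing the contribution of $s<0$, and using $\E\min(X_d,t)\le1$, gives
\[
\int_0^te^{-(t-s)}(s-c+KN)\,ds\ \ge\ V(t)+K-1-e^{-t}(Kr+A_0).
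\]
Integrating over $t\in[\ln P,P]$, we obtain
\begin{equation}\label{eq.LV}
\LL\ge KP+\int_0^P(V-1)-o(P).
\end{equation}

\emph{A bound for any layout.} The function $j$ splits $(0,c_n]$ into at most $n+1$ intervals. Take one of them, of length $v$, that starts at distance $u$ from $c_{j}$. Since $A_j\ge e^{c_j+x_*}$, the integral of $V-1$ over it is at least
\[
v\,(u+v/2-1)+e^{x_*-u}(1-e^{-v}).
\]
The minimum of this expression over $u$ is $\Phi_0(v)$. Hence, for every tangent $T\mapsto\alpha'T-\beta'$ to $\Phi_0$ (which has $\beta'\ge0$),
\begin{equation}\label{eq.cells}
\int_0^{c_n}(V-1)\ge\alpha'c_n-\beta'(n+1).
\end{equation}

\emph{Conclusion.} The tangent to $\Phi$ at $T_0$ is $T\mapsto\alpha T-\vartheta$, where $\alpha=F(\vartheta)-K$. If $T_0\le x_*$, it is tangent to $\Phi_0$, and \eqref{eq.LV} and~\eqref{eq.cells} finish the proof.

If $T_0>x_*$, let $\widetilde\Phi$ coincide with $f$ on $[x_*,\infty)$, and on $[0,x_*]$ with the common tangent to $f$ and $\Phi_0$ at $x_*$. This function is convex, so $\widetilde\Phi(T)\ge\alpha T-\vartheta$ for all $T\ge0$. Shrink to $x_*$, one at a time, all the gaps longer than $x_*$. Apply Proposition~\ref{pr.shrink} at each step. Then apply \eqref{eq.E} and~\eqref{eq.cells} to the final layout, with the tangent at $x_*$, for which $\beta'=\vartheta_1$. For the layout before shrinking, this gives
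\[
\EE-P\ \ge\ \sum_{i=1}^n\widetilde\Phi(T_i)-\vartheta_1\ \ge\ \alpha P-\vartheta n-\vartheta_1 .
\]
With \eqref{eq.E} and~\eqref{eq.LV}, we conclude that $\vartheta n+\LL\ge(K+\alpha)P-o(P)$.
\end{proof}

\begin{theorem}\label{th.exp}
Let the latency be Exponential, and let $X$ have a continuous positive density.
\begin{enumerate}
\item[(a)] The optimal waste over all strategies satisfies
\[
\E\,F(\theta/h(X))\ \le\ w_-\ \le\ w_+\ \le\ \E\,\widehat F(\theta/h(X)).
\]
For Exponential errors, the bounds are $F(\theta)$ and $\widehat F(\theta)$, and the upper one holds with a fixed period.
\item[(b)] We always have $F\le\widehat F\le1.008\,F$. For $\vartheta\ge\vartheta_1$,
\[
F(\vartheta)=\widehat F(\vartheta)=K+\min_{T>0}\Big\{\frac\vartheta T+\frac T2+\ln\Big(1+\frac KT\Big)\Big\},
\]
and the minimizer solves $T^2/2-KT/(T+K)=\vartheta$.
\item[(c)] As $\vartheta\to0$, both $F(\vartheta)$ and $\widehat F(\vartheta)$ equal $K+x_*+\frac18(12\vartheta)^{2/3}+O(\vartheta^{4/3})$.
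\item[(d)] For every fixed period $T$,
\[
\frac\theta T+K+\frac{\Phi(T)}T\ \le\ w_-(T)\ \le\ w_+(T)\ \le\ \frac\theta T+K+\frac T2+\min_{m\in\{1,2,\dots\}}z(T,m).
\]
The two sides are equal if $T\ge x_*$ or if $x_*/T$ is an integer. The best fixed period is equivalent to $\sqrt{2\theta}$ as $\theta\to\infty$, and to $(12\theta)^{1/3}$ as $\theta\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Propositions~\ref{pr.low}, \ref{pr.up}, \ref{pr.plan} and~\ref{pr.FF}.

(b) If $\vartheta\ge\vartheta_1$, then $T_0\ge x_*$ and the best real $m$ is $1$. Since $z(T,1)=\ln(1+K/T)$, the formula follows.

If $\vartheta<\vartheta_1$, then $T_0<x_*$ and $\vartheta=T_0^2\psi'(T_0)$. The expansion $\psi(T)=\sum_{k\ge1}\ln(1+T^2/(4\pi^2k^2))$ shows that $\psi$ is concave in $T^2$, with slope at most $1/24$. Let $\sigma$ be this slope at $T_0$, so that $\vartheta=2\sigma T_0^3$. Let $T$ be a point of $\{x_*,x_*/2,x_*/3,\dots\}$ nearest to $T_0$. Then $T_0\le3T/2$ and $|T-T_0|\le\min(x_*/4,\,T_0^2/x_*)$. Taking $m=x_*/T$ gives
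\begin{equation}\label{eq.gap}
\widehat F-F\le\frac\vartheta T-\frac\vartheta{T_0}+\sigma(T^2-T_0^2)=\sigma(T-T_0)^2\Big(1+\frac{2T_0}T\Big)\le\min\Big(\frac{x_*^2}{96},\frac{T_0^4}{6x_*^2}\Big).
\end{equation}
On the other hand, $F\ge K+x_*=e^{x_*}-1\ge x_*+x_*^2/2+x_*^3/6\ge1.31\,x_*^2$. Finally, $1/(96\cdot1.31)<0.008$.

(c) Use $\psi(T)=T^2/24+O(T^4)$, which gives $T_0\sim(12\vartheta)^{1/3}$, and the second bound in~\eqref{eq.gap}.

(d) For the lower bound, apply Propositions \ref{pr.low} and~\ref{pr.FF} with $\vartheta=T\Phi'(T)-\Phi(T)$. For the upper bound, apply Propositions \ref{pr.up} and~\ref{pr.plan}. In the two equality cases, the best real $m$ is an integer. A best period must therefore satisfy $K+(\theta+\Phi(T))/T\le\widehat F(\theta)$. As $\theta\to\infty$, this forces $T=T_0\sim\sqrt{2\theta}$. As $\theta\to0$, it forces $T\to0$ and, by (c), $\theta/T+T^2/24\le(1+o(1))(12\theta)^{2/3}/8$. Hence $T\sim(12\theta)^{1/3}$.
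\end{proof}

In the original units, parts (a) and (b) give~\eqref{eq.intro}, and $(12\theta)^{1/3}$ becomes $(12\,C\mu_e\mu_d)^{1/3}$. The cube root has a simple explanation. With the oracle, the best restart point is just before the error, and a grid of period $T$ misses it by $T/2$ on average. Without the oracle, the best depth $x_*$ is the minimum of a smooth expected cost. Rounding it to the grid costs only about $T^2/24$, on top of the floor $K+x_*$, so frequent checkpoints are worth less.

\subsection{Arbitrary latencies}

We say that the latency law is \emph{smooth} if it has a density, if its tail $S(y)=\PP(X_d>y)$ is positive and $C^2$ on $(0,\infty)$, and if $(|S'|+|S''|)/S$ is bounded on $[a,\infty)$ for every $a>0$. Examples are Gamma laws, log-normal laws, and Weibull laws of shape at most $1$.

\begin{theorem}\label{th.arb}
Let $X$ have a continuous positive density.
\begin{enumerate}
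\item[(a)] For every latency law with finite mean,
\[
K+\E\sqrt{2\theta/h(X)}\ \le\ w_-\ \le\ w_+\ \le\ K+\E\sqrt{2\theta/h(X)+2K}.
\]
The difference between the two bounds tends to $0$ as $\theta\to\infty$.
\item[(b)] For a smooth latency law, let $w_0=F_-(0)$. Then $w_-\ge w_0$, and $w_-(T)\ge w_0+\theta/T$ for every $T$. As $\theta\to0$, we have $w_+(\theta^{1/3})\le w_0+O(\theta^{2/3})$. In particular, the best fixed period is at least a constant times $\theta^{1/3}$, and Young's period $\sqrt{2\theta}$ is suboptimal for small $\theta$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) A search costs at least $K$ plus the distance from $s$ to the preceding checkpoint. Hence $\LL\ge KP+P^2/(2(n+1))$, and $F_-(\vartheta)\ge K+\sqrt{2\vartheta}$. Conversely, the plan with $d_k=(k-1)T$ tries the checkpoints in reverse order. It fails once for each grid point in $(s,t]$, that is, $1/T$ times on average. So $\ell=T/2+K+K/T$, and $F_+(\vartheta)\le K+\sqrt{2\vartheta+2K}$. Apply Propositions \ref{pr.low} and~\ref{pr.up}. The difference is dominated by $\sqrt{2K}$, so it tends to $0$ by dominated convergence.

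(b) The lower bounds follow from Proposition~\ref{pr.low}. For a nondecreasing sequence of ages $(a_k)$ in $[0,\infty]$, let $N=\min\{k:a_k\ge X_d\}$ and $Z=a_N-X_d+KN$, with $Z=\infty$ if there is no such $k$. Let $\beta_u$ be the infimum of $\E[Z\,\one_{X_d\le u}]$ over all such sequences. Each alarm date in $[u,P)$ contributes at least $\beta_u$ to $\LL$, so $\beta_u\le w_0$.

Take near-minimizers for $u\to\infty$, and extract a subsequence that converges coordinatewise. Since $X_d$ has no atom, Fatou's lemma shows that the limit satisfies $\E Z\le w_0$. Its ages are finite because $S>0$, and we may delete those equal to $0$. With $a_0=0$,
\[
\E Z+1=\sum_{k\ge1}(a_k-a_{k-1}+K)\,S(a_{k-1})<\infty .
\]
For $T\le\min(a_1,1)$, consider the plan with depths $d_k=a_k-T/2$. Its $k$-th try has age $a_k+\xi_k$. Each $\xi_k$ is uniform on $[-T/2,T/2)$, and the family $(\xi_k)$ is independent of $X_d$. With $\xi_0=0$,
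\[
\ell+1=\sum_{k\ge1}\E\big[(a_k-a_{k-1}+K+\xi_k-\xi_{k-1})\,S(a_{k-1}+\xi_{k-1})\big].
\]
By smoothness, $S(a+\xi)=S(a)+\xi S'(a)+O(T^2S(a))$ and $S'(a)=O(S(a))$, uniformly for $a\ge a_1$ and $|\xi|\le T/2$. The terms that are linear in the $\xi_k$ have mean zero. Since $K\ge1$, the remainder in the $k$-th term is $O(T^2)(a_k-a_{k-1}+K)S(a_{k-1})$. Hence $\ell\le w_0+O(T^2)$. Apply Proposition~\ref{pr.up} with $T=\theta^{1/3}$.
\end{proof}

For Exponential errors, the lower bound in (a) is exactly~\eqref{eq.oracle}. We complete it with a bound that involves no limit, and hence also covers the classical regime where $C$ is fixed.

\begin{proposition}\label{pr.simple}
Let the errors be Exponential, let the latency have any law of mean $1$, and let $T>\max(C,2)$. Checkpoint with period $T$. At an alarm, if no checkpoint has been completed since the last recovery, discard the latest stored checkpoint unless it is the initial state. Then try the latest stored checkpoint. This strategy satisfies
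\[
\Waste\le\frac CT+\frac1{\mu_e}\Big(\frac T2+K+\frac K{T-2}\Big)+\frac{T(R+T)}{\mu_e^2}.
\]
\end{proposition}

\begin{proof}
Let $Y$ be the number of checkpoints completed between the error and the first alarm of a cycle. Given $s\ge0$, the phase of $s$ modulo $T$ is stochastically smaller than uniform. If $s<0$, then $Y\le L_1/T$. Thus $\E Y\le1/T$.

Each later alarm either discards an invalid checkpoint or follows the completion of a new one. Hence $N-1\le Y+2\sum_{k=2}^NL_k/T$, and likewise for $\min(N,n)$. Wald's identity gives $\E N\le1+1/(T-2)$.

A valid checkpoint can be discarded only at the first alarm, and only if $s<T$. So $\gamma\ge(T-C)\lfloor s^+/T\rfloor-T\one_{s<T}$. By~\eqref{eq.tau},
\[
\E[\tau-\gamma\mid\text{past}]\le T/2+C\mu_e/T+K\,\E N+T(R+T)/\mu_e .
\]
Apply Proposition~\ref{pr.cycle}(i).
\end{proof}

When $C$, $D$, $R$ and $\mu_d$ are fixed, Young's period therefore achieves a waste of at most $\sqrt{2C/\mu_e}+O(1/\mu_e)$ without the oracle.

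\section{Evaluation}\label{sec.eval}

We take the platform of~\cite[Section~4.1]{aupy}: Exponential laws, $\mu_e=8.76$ hours, $\mu_d=\mu_e/30$, $D=0$ and $R=C$. The first two rows below use the checkpoint costs of that section. All three rows satisfy $\theta>\vartheta_1$, so the bounds of Theorem~\ref{th.exp} coincide. The entries are values of the first-order formulas \eqref{eq.oracle} and~\eqref{eq.intro}, not simulation results.

\begin{center}
\begin{tabular}{rr|rr|rrr}
 & & \multicolumn{2}{c|}{With the oracle} & \multicolumn{3}{c}{Without the oracle}\\
$C$ & $\theta$ & period & waste & period & first depth $d_1$ & waste\\ \hline
600\,s & 17.1 & 6150\,s & 24.7\% & 6370\,s & 240\,s & 25.5\%\\
60\,s & 1.71 & 1950\,s & 9.7\% & 2320\,s & 410\,s & 11.1\%\\
6\,s & 0.171 & 620\,s & 5.3\% & 1260\,s & 640\,s & 7.9\%
\end{tabular}
\end{center}

The oracle matters little when checkpoints are expensive. With $C=6$\,s, losing it doubles the period and raises the waste by about one half.

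\section{Related work}\label{sec.related}

\subsection{Checkpointing}

The square-root formula is due to Young~\cite{young} and Daly~\cite{daly}; see~\cite{overview} for a survey. Bougeret et al.~\cite{bougeret} prove that periodic checkpointing is optimal for Exponential fail-stop failures. For other failure laws, Ling, Mi and Lin~\cite{ling} make the checkpoint frequency proportional to the square root of the hazard rate. Our use of a local parameter $\theta/h$ follows their idea, and the lower bound of Theorem~\ref{th.arb}(a) is the value of their rule, plus the constant $K$. These works assume immediate detection. Detection latency is included in the choice of the period in~\cite{lu,aupy}, and more recently by Saxena et al.~\cite{saxena}, who use a constant latency.

\subsection{Error detection and rollback}

The verification patterns of~\cite{aupy} were extended to $p$ checkpoints and $q$ verifications in~\cite{raina}, and to partial detectors in~\cite{bautista}. Both extensions rely on a guaranteed verification to certify checkpoints.

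The closest work on uncertain rollback is that of Lin and Shin~\cite{lin}. They estimate the correctness of saved checkpoints and choose rollback points by nonlinear integer programming. Verma et al.~\cite{verma} search for a clean copy among backups. Montezanti et al.~\cite{sedar} implement rollback by successive tries, and observe that a new error can be mistaken for the previous one. For a single error and checkpoints available everywhere, choosing the depths is the inspection problem of Barlow, Hunter and Proschan~\cite{barlow} with time reversed. The equation $e^x=1+K+x$ is their optimality condition for the Exponential law. The interval-by-interval bound~\eqref{eq.cells} is a standard argument in scalar quantization.

To our knowledge, the joint optimization of checkpoint dates and tries, with a lower bound over adaptive strategies, is new, and so are formula~\eqref{eq.intro} and the cube-root period.

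\section{Conclusion}\label{sec.concl}

We have removed the assumption that the last valid checkpoint is known from the latency model of~\cite{lu,aupy}. The first-order conclusion of~\cite{aupy} survives when the latency is short compared with Young's period. It fails for long latencies with a smooth law, and for Exponential latencies we have described the transition between the two regimes.

Our optimality results are first-order, whereas the formula of~\cite{aupy} with the oracle is exact for Exponential laws. Below the threshold $\vartheta_1$, our two bounds can differ by up to $0.8\%$, and we leave open whether $\widehat F$ is the true value there. Bounded storage, and latencies that repeat identically upon re-execution, are natural directions for future work.

\end{document}
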